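# Social aspiration reinforcement learning in networks of Cournot markets: cartels and kernels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the long-run behavior of social aspiration learning on an arbitrary finite network of profit comparisons. Firms stay in identical symmetric Cournot markets and choose from a finite grid running from the collusive to the Walrasian output. They follow Bush–Mosteller rules without trembles, and their aspiration level gives positive weight to the average profit of at least one other market. Almost surely, one of two things happens. Either the markets that never lock into collusion form a *kernel* of the comparison network, and all other markets eventually collude in every period, or cartels form and collapse forever. In the second case the number of collapses by date $t$ has the order of the iterated logarithm $\log^* t$, and the time-average profit of some market has no limit. Every kernel occurs with positive probability, and one is reached almost surely if comparisons are mutual. If comparisons are mutual and outside weights are small, then with high probability all markets first become Walrasian. A maximal independent set of them later remains Walrasian most of the time, while the rest become permanent cartels.

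**Keywords** Cournot competition · Reinforcement learning · Social comparison · Collusion · Networks · Kernels

**JEL Classification** C73 · D83 · D85 · L13

## 1 Introduction

Whether adaptive firms compete or collude depends on the profit against which they judge their own. Comparisons with direct rivals favor the Walrasian output (Vega-Redondo 1997). Comparisons with an average taken over many markets favor collusion, at least when satisfied firms simply repeat their action (Dixon 2000; Oechssler 2002).

Fatas et al. (2024) bring this contrast to reinforcement learning. They obtain Walrasian convergence when the aspiration level is the average profit in the firm's own market. For their mixed-strategy rule, adapted from Börgers and Sarin (2000), the proof covers two firms and two outputs. When the aspiration level is the average over several markets, their simulations and experiment stay near the Cournot–Nash outcome for sixty rounds, and the limit of the mixed-strategy rule is left undetermined. They close by asking whether firms that have reached the Walrasian outcome might leave it for collusion in the very long run.

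In this paper we let each market compare itself with an arbitrary nonempty set of other markets, with arbitrary weights. We describe the almost sure behavior of a class of reinforcement rules that includes their mixed-strategy rule. Markets are identical and have fixed membership. Outputs lie on a finite grid from the collusive to the Walrasian quantity, the range used in their experiment. Learning steps need not be small, and there are no trembles.

The answer is combinatorial. A *kernel* is a set of markets such that no member watches another member and every non-member watches some member. We prove three results.

First, on every network, play eventually passes through a sequence of phases. In each phase, after a short transition, the markets that fail to collude do not watch one another. The sequence stops exactly when these markets form a kernel. If it never stops, phase lengths grow like a tower of exponentials and some time-average profit fails to converge (Proposition 1).

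Second, the sets on which play can settle are exactly the kernels. Play settles almost surely if every directed cycle of comparisons contains a mutual link, and it almost surely fails to settle if there is no kernel (Proposition 2).

Third, suppose outside weights are small. Then all markets are Walrasian with high probability over a long intermediate horizon. If play settles, the markets in the kernel are Walrasian most of the time and all others charge the monopoly price (Proposition 3). Within this model, the closing question of Fatas et al. therefore has a precise answer: when play settles, the markets that escape are the complement of a kernel.

The mechanism is as follows. A cartel earns the highest possible average profit, so it is never disappointed. It is rewarded, however, only when it sees another market doing worse, and each reward cuts its probability of deviating by a constant factor. A cartel that watches a non-collusive market can thus last forever. A cartel that watches only cartels receives no reward and eventually breaks. Its collapse then rewards collusion in the markets that watch it. A badly performing market is a local public good.

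Several ingredients have precedents. Lock-in through repeated reward is familiar when aspirations are fixed (Macy and Flache 2002; Izquierdo et al. 2007). That the Walrasian output never earns less than the market average is due to Morales and Fernandez-de-Cordoba (2012). Apesteguia et al. (2007) and Hedlund (2015) show that the reference group matters for imitation, and Lupi (2000) studies duopolies on a torus in which dissatisfied firms imitate their neighbors. Friedman et al. (2015) observe a passage from competitive to collusive play in a long experiment.

Kernels go back to von Neumann and Morgenstern (1944). They describe the specialized equilibria of public goods games on networks (Bramoullé and Kranton 2007; Papadimitriou and Peng 2021), where best responses can cycle along one-way links (Bayer et al. 2021). In those games the network enters payoffs and players optimize. Here markets have no payoff interaction, and the kernel structure is produced by learning alone. Non-convergent time averages are known for deterministic heteroclinic cycles (Gaunersdorfer 1992). To our knowledge, neither the kernel characterization nor the iterated-logarithm law has been obtained for aspiration learning.

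Section 2 presents the model and the convergence theorems. Section 3 studies weak outside comparisons, and Section 4 concludes. The appendices contain three probability estimates.

## 2 Convergence theorems

There are $M\ge2$ identical markets with $n\ge2$ firms each. A firm producing $q_i$ in a market with total output $Q$ earns $\pi_i=P(Q)q_i-\kappa(q_i)$. Demand and cost are differentiable, $P$ is strictly decreasing, $QP(Q)$ is strictly concave and $\kappa$ is convex. The collusive and Walrasian outputs $0<q^c<q^w$ solve

$$P(nq^c)+nq^cP'(nq^c)=\kappa'(q^c),\qquad P(nq^w)=\kappa'(q^w).$$

Firms choose from a grid of $m\ge2$ outputs whose smallest element is $q^c$ and whose largest is $q^w$. On this range price exceeds marginal cost unless all firms choose $q^w$, and marginal revenue is below marginal cost unless all choose $q^c$. Hence:

- **(A1)** Within a market, equal outputs earn equal profits and a larger output earns strictly more.
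- **(A2)** The average profit $\bar\pi_k$ of market $k$ falls strictly when one of its firms raises its output.

The proofs use only these two properties. Write $\pi^c$ for the profit when all firms in a market choose $q^c$.

Market $k$ has an outside benchmark $\beta_k=\sum_{l\ne k}w_{kl}\bar\pi_l$, with nonnegative weights that sum to one. It *watches* $l$ if $w_{kl}>0$. The reinforcement of a firm $i$ in market $k$ is its profit minus its aspiration level,

$$\rho_i=\pi_i-\big[(1-\eta_k)\bar\pi_k+\eta_k\beta_k\big],\qquad 0<\eta_k\le1 .$$

Each firm has a mixed strategy, initially with full support, and firms draw their outputs independently. A firm with strategy $p$ that chooses $s$ and receives reinforcement $\rho$ moves to $p'$, where for $r\neq s$

$$\begin{aligned}\rho\ge0:&\quad p'(s)=p(s)+\alpha(1-p(s)), && p'(r)=(1-\alpha)p(r),\\ \rho<0:&\quad p'(s)=(1-\alpha)p(s), && p'(r)=p(r)+\alpha p(s)\theta(r).\end{aligned}\tag{1}$$

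The step $\alpha=\alpha_i(\rho)$ is continuous in $\rho$. The vector $\theta=\theta_i(\cdot\mid p,s)$ is a probability distribution on the unchosen outputs, continuous in $p$. For some $\lambda\in(0,1)$, and all values of $\rho$ that occur,

$$\lambda|\rho|\le\alpha_i(\rho)\le\min\{|\rho|/\lambda,\ 1-\lambda\},\qquad \theta(r)\ge\lambda(1-p(r)).\tag{2}$$

These are rules of the Bush and Mosteller (1955) type. They may differ across firms and may treat gains and losses differently. The rule in Appendix D of Fatas et al. (2024) has $\alpha$ proportional to $|\rho|$ and $\theta(r)$ proportional to $1-p(r)$.

A firm *deviates* if it does not choose $q^c$. A market *colludes* in a period if none of its firms deviates, and *deviates* otherwise. It *splits* if some but not all of its firms deviate. Play *settles on* a set $K$ if every market outside $K$ deviates only finitely often and every market in $K$ deviates with positive lower frequency.

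A set $S$ of markets is *independent* if no member watches another member. A market outside $S$ that watches no member of $S$ is *exposed*. A *kernel* is an independent set that leaves no market exposed.

### 2.1 Reinforcement with social aspiration level in one market and in a pair of markets

Only finitely many values of $\rho$ occur, so there is $a\in(0,1/2]$ with $a\le\alpha\le1-a$ whenever $\rho\ne0$. Put

$$d_k=\max_{i\in k}\,(1-p_i(q^c)).$$

Market $k$ deviates with probability between $d_k$ and $nd_k$. We call $-\log d_k$ its *depth*. The letters $c$ and $C$ denote positive constants that may change from line to line and do not depend on the current strategies.

**Lemma 1** *In any period:*

*(a) Every output retains at least a fraction $a$ of its probability. In particular $d_k'\ge ad_k$.*

*(b) After negative reinforcement of $s$, every output of that firm has probability at least $a\lambda p(s)$.*

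*(c) Suppose $k$ colludes. Its strategies are unchanged if all the markets it watches collude. Otherwise $d_k'\le(1-a)d_k$.*

*(d) If $k$ splits, then $d_k'\ge a$.*

**Proof** Part (a) follows from $\alpha\le1-a$. For (b), use (a) for $s$, and note that $p'(r)\ge p(r)+a\lambda p(s)(1-p(r))\ge a\lambda p(s)$ for $r\ne s$. In (c) the reinforcement is $\eta_k(\pi^c-\beta_k)$, which by (A2) is zero in the first case and positive in the second. In (d), either a firm choosing $q^c$ is negatively reinforced or, by (A1), a deviating firm is positively reinforced. That firm then has $p'(q^c)\le1-a$. $\square$

An outcome is *within reach* from a class of states if, from each of them, it is produced by a sequence of action profiles of uniformly bounded length and uniformly positive probability. A firm's most likely output has probability at least $1/m$. By Lemma 1(a), any probability that is bounded below remains so for a bounded number of periods. We use these facts without comment.

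**Lemma 2** *For every $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. Let $x$ be a profile of the whole economy in which each firm's output has probability at least $\varepsilon$, and let $\bar\pi_k(x)<\beta_k(x)$. There is an $n$-period path of probability at least $\varepsilon'$, on which the other markets repeat $x$, after which every firm in $k$ gives every output probability at least $\varepsilon'$.*

**Proof** Number the firms in $k$ so that $x_1\le\dots\le x_n$. In period $r$ let firms $1,\dots,r-1$ choose $x_n$, and let all others follow $x$. Firm $r$ is then a smallest firm, so $\pi_r\le\bar\pi_k\le\bar\pi_k(x)<\beta_k$ by (A1) and (A2). It is negatively reinforced, and Lemma 1(a,b) gives the result. $\square$

A market is *lone* if all the markets it watches are held at collusion. The next two lemmas, proved in Appendix A, show that a lone market keeps deviating and that a market watching it becomes a cartel.

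**Lemma 3** *There is $\gamma>0$ such that the following holds. Let a lone market start with $d\ge z$. Let $N(t)$ be the number of its deviations in the first $t$ periods, and $d(t)$ the value of $d$ after them.*

*(a) For $T\ge1$, with probability at least $1-C/(zT)$, we have $N(t)\ge\gamma t$ and $d(t)\ge t^{-1/16}$ for all $t\ge T$.*

*(b) $E\sum_{t\ge0}(1-a)^{N(t)}\le C/z$.*

**Lemma 4** *Let $k$ be lone and start with $d_k\ge a$. Let $j$ be a market that watches $k$ and is not watched by $k$, and let all other markets that $j$ watches be held at collusion. From any initial strategies of $j$, the probability that $j$ deviates after period $T$ is at most $CT^{-1/2}$.*

### 2.2 Almost sure description of play on an arbitrary network

Let $\log^*t$ be the number of times the logarithm must be applied to $t$ to obtain a value of at most one.

**Proposition 1** *Under (A1), (A2), (1) and (2), almost surely, play from some finite date onward is divided into consecutive phases $\nu=0,1,\dots$. Each phase carries an independent set $S_\nu$, and the following hold (with $S_{-1}=\emptyset$).*

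*(i) If $S_\nu$ is not a kernel, the phase has finite length $\ell_\nu$. It ends with a deviation by one firm in an exposed market $k$, and*

$$S_{\nu+1}=\{k\}\cup\{j\in S_\nu:\ j\text{ does not watch }k\}.\tag{3}$$

*Each market in $S_\nu$ deviates in at least $\gamma\ell_\nu$ periods of the phase. The other markets collude throughout, apart from that last deviation and from deviations by markets of $S_{\nu-1}\setminus S_\nu$ in the first $\sqrt{2\log\ell_\nu}$ periods.*

*(ii) If $S_\nu$ is a kernel, the phase lasts forever and play settles on $S_\nu$.*

*(iii) If there are infinitely many phases, the number begun by date $t$ lies between $\log^*t-O(1)$ and $M\log^*t+O(1)$, where the $O(1)$ terms depend on the sample path. Moreover, the time average of $\bar\pi_k$ fails to converge for some $k$.*

The proof rests on an estimate for a single phase. Fix a large constant $D_*$. Consider a state together with a partition $(S,B,Z)$ of the markets. Here $Z$ will hold the established cartels and $B$ the markets that have just left $S$. Let $D$ be the smallest depth in $Z$. We call this configuration *regular* if $D\ge D_*$ and:

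- every market in $S$ watches only markets in $Z$ and has depth at most $D/8$;
- every market in $B$ watches exactly one market outside $Z$, and that market belongs to $S$ and has $d\ge a$.

Then $S$ is independent, $Z$ is nonempty, and all exposed markets lie in $Z$. The phase starting from this configuration lasts until the first period $\ell$ in which a market of $Z$ deviates.

If $S$ is a kernel, call the phase *good* when $\ell=\infty$ and play settles on $S$. Otherwise let $H\ge D$ be the smallest initial depth of an exposed market, and call the phase *good* when:

- **(G1)** $e^{H/2}\le\ell\le e^{3H/2}$, and exactly one firm in $Z$ deviates in period $\ell$. Its market $k^*$ is exposed and had initial depth at most $2H$.
- **(G2)** Every market in $S$ deviates in at least $\gamma\ell$ periods and ends with depth at most $H/8$.
- **(G3)** No market in $B$ deviates after period $\sqrt H$ of the phase.

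**Lemma 5** *If $D_*$ is large enough, a phase starting from a regular configuration is good with probability at least $1-CD^{-1/4}$. If $S$ is not a kernel, then also $ce^H\le\ell\le Ce^H$ with probability at least $1/2$. The constants do not depend on $D_*$.*

The proof is in Appendix B. We also use two standard results (Durrett 2019, Chapter 4). By the conditional Borel–Cantelli lemma, adapted events almost surely occur infinitely often exactly when their conditional probabilities have infinite sum. By Lévy's zero–one law, the conditional probability of an event given the history converges almost surely to its indicator.

**Proof of Proposition 1**

*Step 1: a good finite phase ends in a regular configuration.* Put

$$B'=\{j\in S:\ j\text{ watches }k^*\},\qquad S'=(S\setminus B')\cup\{k^*\},\qquad Z'=(Z\setminus\{k^*\})\cup B.$$

Since $k^*$ was exposed, markets in $S'$ watch only $Z'$. The only market outside $Z'$ watched by a member of $B'$ is $k^*$. It has just split, so $d_{k^*}\ge a$.

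Depth does not fall while a market colludes. A market of $Z'$ that was not exposed has watched a member of $S$. By (G2), (G3) and Lemma 1(c), its depth is now at least

$$a(\gamma\ell-\sqrt H)\ \ge\ \tfrac12a\gamma e^{H/2}\ \ge\ H,\tag{4}$$

provided $D_*$ is large. Hence $D'\ge H\ge D$. Markets in $S'$ have depth at most $H/8\le D'/8$, so the new configuration is regular.

*Step 2: from a regular configuration, all phases are good with probability at least $1/2$.* We claim that if phases $\nu,\dots,\nu+M-1$ are good and finite, then

$$D_{\nu+M}\ge\tfrac14a\gamma\,e^{D_\nu/2}.\tag{5}$$

Put $f=\frac12a\gamma e^{D_\nu/2}$. Call a market of $Z_{\nu+r}$ *old* if it was exposed in each of the phases $\nu,\dots,\nu+r-1$. By (4), every other market of $Z_{\nu+r}$ has depth at least $f$.

If $H_{\nu+r}\ge f/2$ for some $r<M$, Step 1 gives (5). Otherwise, by (G1), each of these $M$ phases is ended by a market of depth less than $f$, which must be old. The number of old markets then falls in each phase, so none remains after $M$ phases, and $D_{\nu+M}\ge f$. This proves (5).

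For large $D_*$, (5) gives $D_\nu\ge2^{\lfloor\nu/M\rfloor}D_*$ as long as the earlier phases are good. By Lemma 5, the probability of a first bad phase is at most $CM\sum_{r\ge0}(2^rD_*)^{-1/4}$. We fix $D_*$ so that this is at most $1/2$.

*Step 3: reaching a regular configuration.* A *closed class* is a strongly connected component of the network whose members watch no market outside it. Call a state *$\varepsilon$-anchored* if every closed class contains a market all of whose firms have $p(q^c)\ge\varepsilon$. We show that a regular configuration with $B=\emptyset$ is within reach from the $\varepsilon$-anchored states.

Let $x$ be the profile in which one such market per closed class colludes and every other firm chooses its most likely output. Suppose some market deviates at $x$. The set of markets with the lowest average profit then contains no closed class, so one of its members, $k$, watches a market outside the set. Thus $\bar\pi_k(x)<\beta_k(x)$. Apply Lemma 2 to $k$, replace its part of $x$ by collusion, and repeat. After at most $M$ rounds, every firm gives $q^c$ a probability that is bounded below.

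Now call a market *shallow* if its depth is less than $D_*$. A shallow market can split with probability bounded below. If a shallow market $j$ watches a shallow market $k$, let $k$ split for $\lceil D_*/a\rceil$ periods while all other markets collude. By Lemma 1(c), $j$ ceases to be shallow and no market becomes shallow.

After at most $M$ such rounds the set $S$ of shallow markets is independent. Let all its members split once while the others collude. With $Z$ the complement of $S$, the configuration $(S,\emptyset,Z)$ is regular.

*Step 4: almost surely, for some $\varepsilon>0$, the state is $\varepsilon$-anchored infinitely often.* Suppose first that the network is strongly connected, and work on the event that the claim fails. We use the conditional Borel–Cantelli lemma throughout.

If two markets have different average profits at a profile $x$, then $\bar\pi_k(x)<\beta_k(x)$ for some $k$. By Lemma 2, the probability of playing $x$ must tend to zero.

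The same holds if average profits are equal at $x$ but outputs differ within some market. Indeed, a smallest firm there is negatively reinforced. By Lemma 1(b) it can then change its output while the others repeat $x$, which by (A2) produces a profile of the first kind.

By (A2), the only remaining profiles are those in which all $nM$ firms choose the same output. Their total probability tends to one. Since firms randomize independently, all strategies concentrate on a common output, which by Lemma 1(a) is eventually constant. Thus $p_i(b)\to1$ for all $i$, for some $b\ne q^c$.

Eventually $p_i(b)>1-a$ for all $i$ at all dates. From then on $b$ is never negatively reinforced and no other output is positively reinforced. If firm $i$ alone chooses $q^c$, its market's average profit rises, and $b$ is negatively reinforced in every market that watches it. This can happen only finitely often. Hence $\sum_tp_i(q^c)<\infty$, and $i$ chooses $q^c$ only finitely often.

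After that, the ratio $p_i(q^c)/(1-p_i(b))$ never falls. Positive reinforcement of $b$ leaves it unchanged, and negative reinforcement of a third output raises it. Therefore $\sum_t(1-p_i(b))<\infty$, and eventually all firms always choose $b$. All reinforcements are then zero and strategies freeze with full support. This contradicts $p_i(b)\to1$, and proves the claim for strongly connected networks.

Let $\mathcal E$ be the event that at some date a regular configuration with $B=\emptyset$ is followed by good phases only. By Steps 2 and 3, its conditional probability is bounded below at all $\varepsilon$-anchored dates. Lévy's zero–one law gives $\Pr(\mathcal E)=1$ for strongly connected networks.

In a general network each closed class evolves autonomously. By what we have just proved, each contains a market of depth at least $D_*$ at all late dates. The whole state is then $\frac12$-anchored, and again $\Pr(\mathcal E)=1$. Parts (i) and (ii) follow from the definition of a good phase.

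*Step 5: infinitely many phases.* Let $t_\nu$ be the starting date of phase $\nu$. For large $\nu$, (5) gives $D_{\nu+M}/4\ge\exp(D_\nu/4)$. Since $\ell_\nu\ge e^{D_\nu/2}$, at most $M\log^*t+O(1)$ phases begin by date $t$.

Conversely, depths grow by at most $\log(1/a)$ per period. So (G1) gives $t_{\nu+1}\le\exp(Ct_\nu)$ for large $\nu$. Then $y_\nu=2Ct_\nu$ eventually satisfies $y_{\nu+1}\le e^{y_\nu}$, and at least $\log^*t-O(1)$ phases begin by date $t$.

For the time averages, fix one of the countably many possible starting dates and partitions, so that the phases are delimited by stopping times. By Lemma 5 and conditional Borel–Cantelli, infinitely many blocks $\nu,\dots,\nu+M+1$ have $ce^{H}\le\ell\le Ce^{H}$ in every phase. For large $\nu$, (5) gives

$$t_\nu\le t_0+\nu e^{3D_\nu/2}\le e^{H_{\nu+M}}.$$

Since $H_\nu$ is nondecreasing, each of the last two phases of such a block occupies at least a fixed fraction of all the time elapsed at its end.

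The market that ends phase $\nu+M$ colludes in all but one period of that phase, and deviates in at least a fraction $\gamma$ of the next. Its mean profits over the two phases therefore differ by at least a fixed amount. Some market plays this role infinitely often, so its time-average profit cannot converge. $\square$

Equation (3) is a best-response step in a public goods game that no firm is playing. A market with no supplier among those it watches starts to supply, and the suppliers that watch it stop.

### 2.3 Kernels and convergence to collusion outside them

**Proposition 2** *Under the assumptions of Proposition 1:*

*(a) Play settles on $K$ with positive probability if and only if $K$ is a kernel.*

*(b) If every directed cycle of the network contains a mutual link, play almost surely settles on a kernel.*

*(c) If the network has no kernel, there are almost surely infinitely many phases, and Proposition 1(iii) applies.*

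**Proof** (a) Let $K$ be a kernel. With positive probability its members split, and all other markets collude, for as many initial periods as we wish. By Lemma 1(c,d) this leads to a regular configuration with $S=K$. The next phase is good with positive probability.

For the converse, by Proposition 1(ii) it suffices to show that play does not settle when there are infinitely many phases. In that case $t_\nu$ grows faster than any exponential, so $\ell_\nu/t_\nu\to\infty$ along a subsequence. Some market ends infinitely many phases of this subsequence. It deviates infinitely often, but with lower frequency zero.

(b) The one-way links contain no directed cycle. Number the markets so that $j<k$ whenever $j$ watches $k$ and $k$ does not watch $j$. In (3) the entrant $k$ is exposed, so every market it displaces has a smaller number. Hence $\sum_{j\in S_\nu}2^j$ increases strictly, and there are finitely many phases.

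(c) This follows from Proposition 1(i). $\square$

The condition in (b) is Duchet's (1980) sufficient condition for a kernel to exist. If all comparisons are mutual, the kernels are the maximal independent sets. Part (c) applies to every one-way ring of odd length. In general, deciding whether a directed graph has a kernel is NP-complete (Chvátal 1973).

When the aspiration level is the industry average, the network is complete and its kernels are the single markets. Take the three triopolies of Fatas et al. (2024), with fixed membership and the rule of their Appendix D. Almost surely, exactly two of them eventually charge the monopoly price in every period. Prices near the Nash level in all three markets are therefore transient.

The existence of a kernel does not guarantee that play settles. Consider the one-way ring in which 1 watches 2, 2 watches 3, 3 watches 4 and 4 watches 1. Its kernels are $\{1,3\}$ and $\{2,4\}$. Take a regular configuration with $S=\{1\}$ in which market 2 has a large depth $H$, market 3 has depth $H'\in[5H,e^{H/3}]$, and market 4 has depth at most $2H$. It arises with positive probability if markets 3, 4 and 1 split in turn for suitable numbers of periods while the others collude.

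A good phase is then ended by market 2. It leaves market 3 with depth in $[H',H'+C\sqrt H]$, market 4 with depth in $[ce^{H/2},Ce^{3H/2}]$, and market 1 with depth at most $H/8$. These satisfy the same conditions, rotated by one place. By Step 2 above, the rotation continues forever with positive probability.

## 3 Weak outside comparisons and the Walrasian state

Which kernels can occur depends on who watches whom, and not on the size of the weights. The weights govern what happens earlier, and what happens inside the kernel. Fix the game, the rules, the initial strategies and the $w_{kl}$, and let $\eta=\max_k\eta_k$ be small. We assume that (2) holds with the same $\lambda$ as the $\eta_k$ vary.

**Proposition 3** *(a) If $\eta\to0$ and $t\to\infty$ with $\eta t\to0$, the probability that all firms in all markets choose $q^w$ in period $t$ tends to one.*

*(b) There is a constant $C$, independent of the $\eta_k$, such that almost surely the following holds. If play settles on $K$, then in each market of $K$ all firms choose $q^w$ with lower frequency at least $1-C\eta^{1/3}$.*

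**Proof** Fix a market and write $\eta$ for its own outside weight. We may assume that $\eta$ is small, and we also allow $\eta=0$. Constants in this proof do not depend on $\eta$.

By (A1) and (2) there is $a_0\le1/(2n)$ such that $\alpha\le1-a_0$ always, and such that whenever outputs in the market differ, the largest firms are positively and the smallest negatively reinforced with $\alpha\ge a_0$. When outputs are equal, $\alpha\le C\eta$. Thus Lemma 1(a,d) holds with $a_0$ in place of $a$, and so does Lemma 1(b) for a smallest firm when outputs differ. Put

$$z_i=1-p_i(q^w),\qquad Y=\sum_iz_i,\qquad F=\min\{1,Y/a_0\}.$$

The probability that some firm does not choose $q^w$ is at most $F$.

*Step 1: the drift of $F$.* Whatever the other markets do,

$$E[F'-F\mid\text{past}]\le C\eta-cY^3\mathbf 1_{\{F<1\}}.\tag{6}$$

This is trivial if $F=1$, so let $Y<a_0$. If all firms choose $q^w$, then $F$ rises by at most $C\eta$.

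Firm $i$ alone chooses $s\ne q^w$ with probability at least $p_i(s)/2$. Then $z_i$ falls by at least $a_0\lambda p_i(s)z_i$, and every other $z_j$ falls by at least $a_0z_j$. These events reduce the expectation of $F$ by at least

$$\frac12\sum_{i\ne j}z_iz_j+\frac{\lambda}{2m}\sum_iz_i^3 .$$

Two or more firms avoid $q^w$ with probability at most $\frac12\sum_{i\ne j}z_iz_j$, and then $F$ rises by at most one. Adding the three cases gives (6).

*Step 2: states far from unanimity.* Put $\delta_0=a_0^{64}$. For $b<q^w$, let $U_b$ be the set of states with $p_i(b)>1-\delta_0$ for all $i$. Let $\Omega$ be the set of states with $F=1$ that lie in no $U_b$.

In $\Omega$ there is a profile $x_1\le\dots\le x_n$, with $x_1<x_n$, whose outputs have probabilities bounded below. For $r=1,2,\dots$, as long as $x_r<q^w$, let firms $1,\dots,r-1$ choose $q^w$ and the others follow $x$. Outputs differ and firm $r$ is a smallest firm. Afterwards all the $p_i(q^w)$, and also $z_1$, are bounded below.

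Now let firm 1 repeatedly choose its most likely output other than $q^w$, while the others choose $q^w$. Each period multiplies $z_j$, for $j\ne1$, by at most $1-a_0$, and reduces $z_1$ by at least $a_0\lambda z_1^2/m$. So for some fixed $h$, with probability at least $c$, we have $F\le1/2$ after $h$ periods. Since $F\le1$ always, this and (6) give

$$E[F(t+h)-F(t)\mid\text{past}]\le C\eta-cG(t),\qquad G=\mathbf 1_\Omega+Y^3\mathbf 1_{\{F<1\}}.$$

Sum over each residue class modulo $h$ and apply the strong law for bounded martingale differences. Almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}G(t)\le C\eta,\qquad\text{and}\qquad\sum_tG(t)<\infty\ \text{ if }\eta=0.\tag{7}$$

*Step 3: visits to $U_b$.* Suppose that the market is lone or that $\eta=0$. By Lemma 1(a), the state just before an entry into $U_b$ has $p_i(b)>1/2$ for all $i$. It therefore lies in $\Omega$. We claim that each visit is almost surely finite, and that for $\eta>0$ its length after an entry has conditional second moment at most $C/\eta$.

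An entry into $U_{q^c}$ has $d\ge a_0\delta_0$. The claim then follows from estimate (8) in Appendix A, with $a_0$ in place of $a$.

Let $q^c<b<q^w$. Call a period a *departure* if some firm does not choose $b$. In any other period of the visit, each $p_i(s)$ with $s\ne b$ rises by an amount between $c\eta$ and $C\eta$. So for $\eta>0$ the wait for the next departure or exit exceeds $t$ with probability at most $\exp(-c\eta t(t-1))$, and its second moment is at most $C/\eta$. For $\eta=0$ the wait is geometric and finite.

Let $\delta=\max_{i,\,s\ne b}p_i(s)$, attained at $(i,s)$. Given that a departure occurs, it consists of firm $i$ alone choosing $s$ with probability at least $1/(2nm)$. If $s>b$, that output is positively reinforced and the visit ends.

If $s<b$, then afterwards $p_i(q^w)\ge a_0\lambda\delta$, while all probabilities of outputs other than $b$ are at most $2\delta$. The increments before the next departure are all comparable, so $p_i(q^w)$ remains at least a fixed fraction of the largest of these probabilities. With probability at least $c$, the next departure consists of firm $i$ alone choosing $q^w$, which ends the visit.

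Thus from any state the visit ends within two departures with probability at least $c$. The number of departures has a geometric tail, and Minkowski's inequality gives the claim.

*Step 4: conclusion.* Let the market be lone and $\eta>0$. By (7), visits to the sets $U_b$ begin with upper frequency at most $C\eta$. By Step 3 and the martingale strong law, their mean length is asymptotically at most $C\eta^{-1/2}$. Hence $F=1$ with upper frequency at most $C\eta^{1/2}$.

By (7) and Jensen's inequality, the upper time average of $Y\mathbf 1_{\{F<1\}}$ is at most $C\eta^{1/3}$. The same bound therefore holds for the time average of $F$, and for the frequency of non-Walrasian play. If play settles on $K$, then $K$ is a kernel and each of its members evolves as a lone market from some date on. There are countably many such dates, so (b) follows.

For $\eta=0$, (7) and Step 3 show that $F=1$ only finitely often and that $F(t)\to0$ almost surely. Given $\varepsilon>0$, choose $T$ with $EF(T)<\varepsilon$ at $\eta=0$. Over a fixed horizon this expectation is continuous in the weights, so $EF(T)<2\varepsilon$ when all $\eta_k$ are small. By (6), $EF(t)\le2\varepsilon+C\eta t$ for $t\ge T$. Summing over markets proves (a). $\square$

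With mutual and weak comparisons, Propositions 2 and 3 describe both the intermediate and the final behavior. With high probability all markets first reach the Walrasian outcome. They later separate into a maximal independent set that is Walrasian most of the time and a remainder that colludes exactly. This happens although all markets have the same demand and costs, and even if all firms use the same rule.

## 4 Conclusions

When firms judge their profits against those of other markets, a lasting cartel needs a non-collusive market to look at, and a market that looks only at cartels cannot remain one. For the rules studied here, these two requirements determine the long run on every network. Play either settles on a kernel or moves through independent sets forever, at a pace given by the iterated logarithm. In particular, all markets never lock into collusion together, and an arbitrarily small outside weight in each market rules out convergence of all markets to the Walrasian outcome.

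The analysis has limits. The grid contains no output below $q^c$ or above $q^w$. Markets are identical and firms are not rematched, whereas subjects in the experiment of Fatas et al. (2024) were. Permanent cartels rely on the probability of a deviation falling geometrically, so the results do not cover persistent trembles or the decreasing steps of the Roth–Erev rule. Finally, the time needed for the first cartels to form may be very long, and the results do not conflict with play near the Nash equilibrium over sixty rounds.

## Appendix A. A lone market and a market that watches it

**Proof of Lemma 3** Put $d_0=a^{64}$. Divide time into *spells*, each ending with its first deviation after which $d\ge d_0$. Every spell contains a deviation, and every spell after the first starts with $d\ge d_0$. By Lemma 1(d), a split ends the spell.

Consider a spell that starts with $d\ge z$. Strategies are frozen between deviations. By Lemma 1(a), the wait for the $r$-th deviation is therefore geometric with parameter at least $a^{r-1}z$. For $r\ge2$ this wait takes place at $d<d_0$, so the deviation fails to be a split with conditional probability at most $d^n/d<d_0$.

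Hence the spell contains $r$ or more deviations with probability at most $d_0^{\,r-2}$. By Minkowski's inequality its length $R$ satisfies

$$(ER^2)^{1/2}\le\sum_{r\ge1}\frac{\sqrt2\,d_0^{(r-2)/2}}{a^{r-1}z}\le\frac Cz.\tag{8}$$

In particular, there is $\mu\ge1$ such that every spell starting with $d\ge d_0$ has $E[R^2\mid\text{past}]\le\mu^2$. In such a spell, $d$ can fall below $y$ only after $r$ deviations with $a^rd_0<y$. This has probability at most $Cy^{64}$.

Let $R_1,R_2,\dots$ be the spell lengths. Part (b) follows from

$$\sum_{t\ge0}(1-a)^{N(t)}\le\sum_{r\ge1}(1-a)^{r-1}R_r .$$

For (a) we may assume $T\ge4\mu$. By (8), $\Pr(R_1>T/2)\le C/(zT)$. Doob's maximal inequality, applied on dyadic blocks to the centered spell lengths, gives

$$\Pr\big(R_2+\dots+R_r>2\mu r\ \text{ for some }r\ge\lfloor T/(4\mu)\rfloor\big)\le C/T.$$

Outside these two events, at least $\lfloor t/(4\mu)\rfloor$ spells are complete by any date $t\ge T$. Thus $N(t)\ge\gamma t$ with $\gamma=1/(8\mu)$.

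If $R_1\le T/2$, a date $t\ge T$ belongs to one of the spells $2,\dots,t+1$. The probability that $d$ falls below $t^{-1/16}$ in one of them is at most $Ct\cdot t^{-4}$. Summing over $t\ge T$ completes the proof. $\square$

**Proof of Lemma 4** Use the spells of $k$, all of which start with $d_k\ge d_0$. Put $\varepsilon=a/(2n\mu)$. From the start of any spell, the end of a spell with $d_j\le\varepsilon$ is within reach along the following path.

First apply Lemma 2 to $k$, using a deviating profile whose outputs have probability at least $d_0/m$. Next let $k$ collude and, if the most likely outputs in $j$ are not all $q^c$, apply Lemma 2 to $j$. Finally let $j$ collude and $k$ split for a fixed, sufficiently large number of periods.

After this path, as long as $j$ colludes, $d_j\le\varepsilon(1-a)^{r-1}$ during the $r$-th subsequent spell. The first deviation of $j$ therefore falls in that spell with probability at most $n\varepsilon\mu(1-a)^{r-1}$. These bounds sum to $1/2$.

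Start a trial at the beginning of a spell. If play leaves the prescribed path, or if $j$ deviates after its completion, end the trial with the current spell and start another. Each trial lasts forever with conditional probability at least $c$. Each contributes a bounded expected number of spells up to its end or, if it lasts forever, up to the end of its prescribed path.

The total number $J$ of these spells thus has $EJ\le C$, and $j$ always colludes after spell $J$. The probability of a deviation after period $T$ is at most

$$\Pr(J>\sqrt T)+\Pr(R_1+\dots+R_{\lfloor\sqrt T\rfloor}>T)\le CT^{-1/2}.\qquad\square$$

## Appendix B. The probability of a good phase

**Proof of Lemma 5** Consider an auxiliary process in which the markets of $Z$ are held at collusion and update accordingly. Each of their firms also draws a virtual output from its current strategy in every period, and these draws affect nothing.

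We couple the two processes so that $\ell$ is the first period with a virtual deviation. They agree before period $\ell$. In period $\ell$ the actual outputs are the virtual ones in $Z$ and the auxiliary ones elsewhere. In the auxiliary process, markets in $S$ are lone and markets in $B$ satisfy the hypotheses of Lemma 4. Given the auxiliary path of $S\cup B$, the virtual draws are independent.

A market of $Z$ that is not exposed watches some $k\in S$. By Lemmas 1(c) and 3(b), the probability that it ever deviates virtually is at most

$$ne^{-D}\,E\sum_{t\ge0}(1-a)^{N_k(t)}\le Ce^{-7D/8}.\tag{9}$$

If $S$ is a kernel, this covers all of $Z$. Lemmas 3(a) and 4 then show that the phase is good with probability at least $1-Ce^{-7D/8}$.

Suppose $S$ is not a kernel. Apply Lemma 4 with $T=\sqrt H$, and Lemma 3(a) with $z=e^{-D/8}$ and $T=e^{H/2}-1$. Outside an event of probability at most $CD^{-1/4}$:

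- no market in $B$ deviates after period $\sqrt H$;
- every $k\in S$ has $N_k(t)\ge\gamma t$ and $d_k(t)\ge t^{-1/16}$ for all $t\ge e^{H/2}-1$.

Condition on such a path. The depth of an exposed market never falls. It rises only when a market of $B$ deviates, and so by at most $\sqrt H\log(1/a)\le H/4$ in total. Hence all exposed markets always have $d\le e^{-H}$, and one of them always has $d\ge e^{-5H/4}$. The virtual draws in exposed markets therefore satisfy the following bounds.

| Event | Probability at most |
|---|---|
| A deviation before period $e^{H/2}$ | $nMe^{-H/2}$ |
| No deviation by period $e^{3H/2}$ | $\exp(1-e^{H/4})$ |
| A market of initial depth above $2H$ deviates by period $e^{3H/2}$ | $nMe^{-H/2}$ |
| Two firms deviate in the same period, by period $e^{3H/2}$ | $(nM)^2e^{-H/2}$ |

Outside these events and those in (9), conditions (G1), (G3) and the first part of (G2) hold. By Lemma 1(a), the actual depth of a market of $S$ after period $\ell$ is at most

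$$\tfrac1{16}\log\ell+\log(1/a)\le\tfrac{3}{32}H+\log(1/a)\le H/8 .$$

This completes (G2) and proves the first assertion.

For the second, use Lemma 4 to choose a constant $T_0$ such that, with probability at least $9/10$, no market of $B$ deviates after period $T_0$. On such a path, the probability of a virtual deviation in some exposed market lies between $a^{T_0}e^{-H}$ and $nMe^{-H}$ in every period. For suitable constants, the first such deviation then falls in $[ce^H,Ce^H]$ with conditional probability at least $9/10$. By (9), with probability at least $9/10$ no other market of $Z$ ever deviates virtually. All three events occur with probability greater than $1/2$. $\square$
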